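\documentclass{scrartcl}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\bar u}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{The Price of Adaptive Step Sizes for Extragradient on Problems with Weak Minty Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be $L$-Lipschitz and have a weak Minty solution, with parameter $\rho<1/L$, at distance $R$ from the starting point. The extragradient variant EG$+$ with tuned parameters reaches $\norm{F(u)}\le\eps$ in $\mathcal O(L^2R^2/\eps^2)$ iterations. We study what remains of this guarantee when $L$, $\rho$ and $R$ are unknown. Our lower bounds cover every deterministic, dimension-independent step size rule whose update step is at least a fixed fraction $\gamma$ of its extrapolation step, so that it never rejects a step. For any $c>0$, such a rule either fails on a problem with $\rho L\le c$, or its worst-case complexity in unrestricted dimension is not $\mathcal O(L^2R^2/\eps^2)$ for any value of $L$, even on problems with $\rho=0$. For $c<1-\gamma$ we determine the loss exactly. With $\kappa=a_0L$ for a reference step size $a_0$, and $p,p'>0$, the bound $\mathcal O((\kappa^{-p}+\kappa^{p'})(LR/\eps)^s)$ is attainable if and only if $p'\ge4$ and $(s-2)(p+2)\ge4$. It is attained by step sizes that are allowed to grow with the accumulated squared operator norm.
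\end{abstract}

\section{Introduction}

Nonconvex-nonconcave min-max problems are intractable in general, so their theory depends on finding structure that simple methods can exploit. One such structure, due to Diakonikolas, Daskalakis and Jordan~\cite{ddj}, contains both problems with a Minty solution and solvable cohypomonotone problems. We state it in the normalization of B\"ohm~\cite{bohm} and include the Minty case $\rho=0$.

\begin{assumption}[Weak Minty solution]\label{ass}
For the operator $F:\R^d\to\R^d$ there are $u^*\in\R^d$ and $\rho\ge0$ with
\begin{equation}\label{eq:wm}
\ip{F(u)}{u-u^*}\ge-\frac\rho2\norm{F(u)}^2\qquad\forall u\in\R^d.
\end{equation}
\end{assumption}

The standard method for this class is EG$+$~\cite{ddj,pethick}, a version of the extragradient method~\cite{korpelevich} with a shortened update:
\begin{equation}\label{eq:eg}
u_k=\bu_k-a_kF(\bu_k),\qquad \bu_{k+1}=\bu_k-\gamma_ka_kF(u_k),\qquad\forall k\ge0.
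\end{equation}
Suppose that $F$ is $L$-Lipschitz, $\gamma_k=\gamma$, and $a_k$ is a constant between $\rho/(1-\gamma)$ and $1/L$. Then the best squared operator norm decays like $1/k$. Both ends of this interval are usually unknown. B\"ohm~\cite{bohm} therefore proposed to take $a_k$ from local estimates of $L$, and emphasized that this avoids a linesearch. His step sizes are nonincreasing, and his Theorem~4.1 assumes that their limit exceeds $2\rho$. The user must thus still supply an initial step size above $2\rho$. The resulting bound also starts only at an unknown iteration. This leads to the question:
\begin{center}
\textit{Can some step size rule give EG$+$ its tuned guarantee without knowledge of the problem parameters and without rejecting steps?}
\end{center}
For deterministic rules the answer is no, and we determine how close one can get.

\paragraph{Connection to min-max.} The problem $\min_x\max_yf(x,y)$ gives rise to $F=(\nabla_xf,-\nabla_yf)$. As in~\cite{bohm}, we work with general operators. Our upper bounds apply to min-max problems in particular. The operators in our lower bounds are not claimed to be of this form.

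\paragraph{About the two-sided constraint.} If $\rho=0$, a step size that is too small only costs time. If $\rho>0$, it can make the iterates spiral outward, so a rule that sees such a spiral must eventually try a longer step. We show that every finite piece of a suitable spiral is also consistent with a second problem, which has a Minty solution and a much larger Lipschitz constant. On that problem the longer step throws the iterate far away. A rule that tries the step early pays on the second problem, and a rule that waits pays on the first.

\paragraph{Contribution.} Write $\Lambda=L\norm{\bu_0-u^*}/\eps$ and $\kappa=a_0L$. By a rule we mean a deterministic, dimension-independent choice of $a_k>0$ and $\gamma_k\in[\gamma,1]$ from the whole history, where $\gamma>0$ is fixed. Worst cases are taken over all dimensions.
\begin{enumerate}
\item Let $c>0$ be arbitrarily small. If a rule solves every problem with $\rho L\le c$, then for every $L$ its worst-case complexity on $L$-Lipschitz problems with a Minty solution is not $\mathcal O(\Lambda^2)$ (Corollary~\ref{cor}).
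\item For each $p>0$ we give a rule that needs $\mathcal O((\kappa^{-p}+\kappa^4)\Lambda^{2+4/(2+p)})$ iterations from any $a_0>0$. It covers $\rho L\le c$ for any given $c<1-\gamma$ (Theorem~\ref{thm:upper}).
\item For these $c$, no rule improves either of the exponents $4$ and $2+4/(2+p)$ (Theorem~\ref{thm:frontier}).
\end{enumerate}
The loss in the power of $\Lambda$ requires both $\rho>0$ and the ban on rejections. For $\rho=0$ a nonincreasing rule gives $\mathcal O((\kappa^{-2}+\kappa^4)\Lambda^2)$. If steps may be rejected, $\mathcal O(\Lambda^2+|\log\kappa|)$ iterations suffice.

\subsection{Related literature}

\paragraph{Weak Minty.} The range of $\rho$ for EG$+$ obtained in~\cite{ddj} was enlarged to $\rho<1/L$ in~\cite{pethick}, and~\cite{bohm} reached the same range with an optimistic method. Inexact proximal iterations~\cite{akw} and a recent analysis of the optimistic method~\cite{limits} reach $\rho<2/L$. These guarantees use knowledge of the parameters. The counterexamples for the extragradient method in~\cite{pethick,gorbunov} concern constant step sizes. The linear example of~\cite{pethick} is the planar part of our construction.

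\paragraph{Adaptive step sizes.} Nonincreasing rules based on difference quotients appear in~\cite{yangliu}, and summable increases in~\cite{liuyang}. Recent adaptive methods for monotone problems include~\cite{shen,chu,ou}. The closest work to ours is~\cite[Section~4]{bohm}. The adaptive golden ratio algorithm was analyzed under Assumption~\ref{ass} in~\cite{abm}. It is not of the form~\eqref{eq:eg}. We know of no earlier lower bound for the cost of adaptivity on weak Minty problems that covers all step size rules for~\eqref{eq:eg}.

\paragraph{Linesearch.} Backtracking for the extragradient method goes back to~\cite{khobotov,marcotte}, and~\cite{pethick} uses it for weak Minty problems. A rejected step corresponds to $\gamma_k=0$, which our lower bounds exclude.

\paragraph{Lower bounds.} The term \emph{price of adaptivity} is taken from Carmon and Hinder~\cite{carmonhinder}, who study unknown parameters in stochastic convex optimization. Our oracle is exact, and the obstruction comes from the form of the iteration. To turn distance into running time we adapt the zero-chain technique of Carmon, Duchi, Hinder and Sidford~\cite{cdhs}.

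\section{Preliminaries}

\subsection{Notions of step size rule}

Fix an accuracy $\eps>0$ and $\gamma\in(0,1]$. We call the points $\bu_k$ and $u_k$ \textbf{queries}. A \textbf{rule} is a deterministic procedure that chooses
\begin{itemize}
\item $a_k>0$ from all queries and operator values up to $(\bu_k,F(\bu_k))$, and then
\item $\gamma_k\in[\gamma,1]$ from all queries and operator values up to $(u_k,F(u_k))$.
\end{itemize}
It may depend on $\eps$, $\gamma$ and the class parameter $c$ below. It learns about $L$, $\rho$ and $u^*$ only through its queries. We require it to be dimension-independent: appending zero coordinates to all vectors does not change its choices. Every rule built from norms and inner products has this property. There is no restriction on memory or computation.

\subsection{Notions of complexity}

A rule \textbf{solves} the problem $(F,\bu_0)$ if
\[
N(F,\bu_0):=1+\inf\bigl\{k\ge0:\min\{\norm{F(\bu_k)},\norm{F(u_k)}\}\le\eps\bigr\}
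\]
is finite. For $c\in[0,1]$ we define
\[
N_c(L,\Lambda):=\sup N(F,\bu_0).
\]
The supremum runs over all dimensions, all $L$-Lipschitz $F$ satisfying Assumption~\ref{ass} with $\rho=c/L$, and all $\bu_0$ with $L\norm{\bu_0-u^*}\le\Lambda\eps$. In this class $F(u^*)=0$, see Lemma~\ref{lem:zero}. Clearly $N_0\le N_c$, and both are nondecreasing in $\Lambda$.

A guarantee $\min_{i<k}\norm{F(u_i)}^2\le CL^2\norm{\bu_0-u^*}^2/k$ on this class implies $N_c(L,\Lambda)=\mathcal O(\Lambda^2)$. The substitution $F\mapsto tF(\cdot/t)$ preserves $L$ and $\rho$. For rules that are invariant under it, such as the one in~\cite{bohm}, letting $\Lambda\to\infty$ is the same as letting $\eps\to0$ with the initial distance fixed.

\section{Lower bounds for arbitrary step size rules}

Our main result links the behavior of a rule at two different Lipschitz constants $\ell$ and $L$.

\begin{theorem}\label{thm:lower}
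For all $c,\gamma\in(0,1]$ there is a constant $C$ such that, for every rule and every $\ell>0$, at least one of the following holds.
\begin{enumerate}
\item[(i)] The rule fails to solve a problem on $\R^3$ that is $\ell$-Lipschitz, satisfies Assumption~\ref{ass} with $\rho=c/\ell$, and has $\ell\norm{\bu_0-u^*}\le144\eps$.
\item[(ii)] There is $P\ge1$ such that
\[
N_c(\ell,144)\ge\frac{P^2}{C}\qquad\text{and}\qquad
N_0\Bigl(L,\,1152\,P\frac L\ell\Bigr)\ge\frac{P^2}{C}\Bigl(\frac L\ell\Bigr)^4\quad\text{for all }L\ge C\ell.
\]
\end{enumerate}
\end{theorem}

The number $P$ is the factor by which the rule lets the iterates spiral outward before it first takes a step of order $1/\ell$. If it never takes such a step, we are in case~(i). This happens for small $\ell$ to every rule whose step sizes stay below a fixed $a_0$, including the one in~\cite{bohm}. The first inequality in (ii) is the cost of waiting. The second says that, however long the rule waits, it then exceeds the tuned complexity $\Lambda^2$ by a factor of order $(L/\ell)^2$.

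\begin{corollary}\label{cor}
Let $c\in(0,1]$, and suppose that a rule solves every Lipschitz problem satisfying Assumption~\ref{ass} with $\rho L\le c$. Then for every $L>0$
\[
\limsup_{\Lambda\to\infty}\frac{N_0(L,\Lambda)}{\Lambda^2}=\infty.
\]
If in addition $N_c(\ell,144)=\mathcal O(\ell^{-p})$ as $\ell\to0$ for some $p\ge0$, then for every $L>0$
\[
\limsup_{\Lambda\to\infty}\frac{N_0(L,\Lambda)}{\Lambda^{2+4/(2+p)}}>0.
\]
\end{corollary}

The conclusion holds for every $L$, even the one for which the initial step size is ideal. Suppose, for example, that a rule recovers from too small an initial step at logarithmic cost, as backtracking methods do. Then every $p>0$ is admissible, and the rule has no bound $\mathcal O(\Lambda^s)$ with $s<4$. For the squared operator norm this rules out any uniform exponent better than that of $1/\sqrt k$.

\subsection{Initial steps that are too large}

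The opposite error has a polynomial cost as well.

\begin{proposition}\label{prop:first}
Let $a_0$ be the first step size of a rule when $\bu_0=0\in\R$ and $F(\bu_0)=2\eps$. If $a_0L\ge144/\gamma$, then
\[
N_0(L,36)\ge\frac{\gamma^2}{576}\Bigl(\frac{a_0L}{18}\Bigr)^4.
\]
\end{proposition}

\section{EG$+$ with optimal adaptive step sizes}

The lower bound suggests that a rule should lengthen its steps once it has seen enough evidence of slow progress. We measure this evidence by the sum of squared operator norms. AdaGrad~\cite{adagrad} uses this sum to decrease the step size, whereas here it raises a cap on the step size. We keep the difference quotients of~\cite{bohm} and add those with the starting point, which need no further evaluations of $F$. We use the conventions $0/0=0$ and $\tau/0=\infty$, let an empty maximum be $0$, and assume $F(\bu_0)\neq0$.

\begin{algorithm}[H]
\caption{EG$+$ with a growing cap}\label{alg}
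\begin{algorithmic}[1]
\Require Starting point $\bu_0$, step size $a_0>0$, parameters $\tau\in(0,1)$, $\gamma\in(0,1]$ and $q\ge0$.
\For{$k=0,1,\dots$}
\State $\displaystyle \hat L_k=\max\Bigl\{\max_{i<k}\frac{\norm{F(u_i)-F(\bu_i)}}{\norm{u_i-\bu_i}},\ \max_{i\le k}\frac{\norm{F(\bu_i)-F(\bu_0)}}{\norm{\bu_i-\bu_0}}\Bigr\}$
\State $G_k=\bigl(\sum_{i\le k}\norm{F(\bu_i)}^2\bigr)^{1/2}$
\State $a_k=\min\bigl\{\tau/\hat L_k,\ a_0(G_k/G_0)^q\bigr\}$
\State Perform~\eqref{eq:eg} with $\gamma_k=\gamma$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $F$ be $L$-Lipschitz and satisfy Assumption~\ref{ass} with $\rho L\le(1-\gamma)\tau$. Let $\norm{F(\bu_0)}>\eps$, and put $R=\norm{\bu_0-u^*}$, $\kappa=a_0L$ and $\Lambda=LR/\eps$. Then Algorithm~\ref{alg} satisfies the following, with $C$ depending only on $\gamma$, $\tau$ and $q$.
\begin{enumerate}
\item[(i)] If $q=2/p$ with $p>0$, then
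\[
N(F,\bu_0)\le C(\kappa^{-p}+\kappa^4)\Bigl(\frac{LR}{\norm{F(\bu_0)}}\Bigr)^{4/(2+p)}\Lambda^2\le C(\kappa^{-p}+\kappa^4)\Lambda^{2+4/(2+p)}.
\]
\item[(ii)] If $q=0$ and $\rho\le(1-\gamma)a_0$, then $N(F,\bu_0)\le C(\kappa^{-2}+\kappa^4)\Lambda^2$.
\end{enumerate}
\end{theorem}

Part (i) assumes no relation between $a_0$ and $\rho$, and there is no unknown initial phase. Suitable $\gamma$ and $\tau$ cover any value $\rho L<1$. The first inequality in (i) also shows where the loss occurs. On each fixed problem the rate is still $1/k$, but its constant depends on $LR/\norm{F(\bu_0)}$. Corollary~\ref{cor} concerns guarantees that are uniform over the class, and its hard problems have $\norm{F(\bu_0)}$ of order $\eps$.

Together, the upper and lower bounds give the following characterization.

\begin{theorem}\label{thm:frontier}
Let $\gamma\in(0,1)$, $0<c<1-\gamma$, $a_0>0$, $p,p'>0$ and $s\in\R$. There exist a rule and a constant $C$ with
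\[
N_c(L,\Lambda)\le C\bigl((a_0L)^{-p}+(a_0L)^{p'}\bigr)\Lambda^s\qquad\text{for all }L>0,\ \Lambda\ge1
\]
if and only if $p'\ge4$ and $(s-2)(p+2)\ge4$.
\end{theorem}

For instance, with $p=2$ the best exponent is $s=3$. For $c=0$, Theorem~\ref{thm:upper}(ii) gives $s=2$ with the same $p$.

\subsection{Allowing rejected steps}

For comparison we record what a variant of the usual backtracking argument~\cite{khobotov,marcotte,pethick} gives. Let $\hat L_k$ be as in Algorithm~\ref{alg} and set $a_{k+1}=\min\{2a_k,\tau/\hat L_{k+1}\}$. Take $\gamma_k=\gamma$ if $\norm{F(u_k)-F(\bu_k)}^2\le\tau\norm{F(\bu_k)}^2$, and $\gamma_k=0$ otherwise.

\begin{proposition}\label{prop:reject}
Under the assumptions of Theorem~\ref{thm:upper}, this method has $N(F,\bu_0)\le C(\Lambda^2+|\log\kappa|)$, rejected iterations included. The constant depends only on $\gamma$ and $\tau$.
\end{proposition}

\section{Conclusion}

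For EG$+$ on weak Minty problems with unknown parameters, the option to reject a step changes the optimal worst-case exponent. Without it, a deterministic rule must trade the power of $LR/\eps$ against its sensitivity to a small initial step, and Theorem~\ref{thm:frontier} describes this trade-off exactly.

Our lower bounds use general operators, a dimension that grows with the complexity, and deterministic rules. We do not know whether the same exponents hold for min-max operators, in fixed dimension, or for randomized rules.

\appendix
\section{Omitted proofs}

\subsection{Tools for the lower bounds}

The first lemma lets us prescribe an operator only where it is queried. It relies on Kirszbraun's theorem~\cite{kirszbraun}: a Lipschitz map from a subset of $\R^d$ to $\R^d$ extends to $\R^d$ with the same constant.

\begin{lemma}\label{lem:ext}
Let $X\subset\R^d$ be closed and contain $u^*$. Let $G:X\to\R^d$ be $\lambda$-Lipschitz with $G(u^*)=0$, and let~\eqref{eq:wm} hold for $G$ on $X$, where $\rho\lambda\le1/10$. Then $G$ has a $9\lambda$-Lipschitz extension that satisfies~\eqref{eq:wm} on $\R^d$ with the same $u^*$ and $\rho$.
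\end{lemma}

\begin{proof}
Assume $u^*=0$ and extend $G$ by Kirszbraun's theorem. Let $\delta(u)=\operatorname{dist}(u,X)\le\norm u$, and define
\[
F(u)=G(u)+4\lambda\,\delta(u)\frac{u}{\norm u},\qquad F(0)=0.
\]
For nonzero $u,v$ we have $\min\{\norm u,\norm v\}\,\bigl\Vert u/\norm u-v/\norm v\bigr\Vert\le\norm{u-v}$, because projections onto balls are nonexpansive. Hence $u\mapsto\delta(u)u/\norm u$ is $2$-Lipschitz, and $F$ is $9\lambda$-Lipschitz.

Let $y\in X$ be closest to $u$ and write $\delta=\norm{u-y}$. Then $\norm{G(y)}\le\lambda\norm y\le2\lambda\norm u$, so
\[
\ip{F(u)}u=\ip{G(y)}y+\ip{G(u)-G(y)}u+\ip{G(y)}{u-y}+4\lambda\delta\norm u\ge\ip{G(y)}y+\lambda\delta\norm u.
\]
Since $\norm{F(u)-G(y)}\le5\lambda\delta$, we also have $\norm{F(u)}^2\ge\norm{G(y)}^2-20\lambda^2\delta\norm u$. Therefore
\[
\ip{F(u)}u+\tfrac\rho2\norm{F(u)}^2\ge(1-10\rho\lambda)\lambda\delta\norm u\ge0.\qedhere
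\]
\end{proof}

The second tool delays any rule whose iterate is far from the origin in a direction $\nu$. It is a zero-chain in the sense of~\cite{cdhs}, tilted so that each link points slightly toward the origin.

Let $\nu\in\R^d$ be a unit vector, let $\lambda,\delta>0$, and suppose that
\[
J:=\Bigl\lfloor\frac{\lambda^2\delta^2}{288\,\eps^2}\Bigr\rfloor\ge1.
\]
Append $J$ coordinates to $\R^d$. In the span of $\nu$ and the new coordinates choose an orthonormal basis $e_0,\dots,e_J$ with
\[
\nu=\frac1{\sqrt2}\Bigl(e_0-\frac1{\sqrt J}\sum_{j=1}^Je_j\Bigr).
\]
Every $u\in\R^{d+J}$ can be written uniquely as $u=u^\perp+w\nu+\sum_{j=1}^Jt_je_j$, with $u^\perp$ orthogonal to $e_0,\dots,e_J$. Here
\begin{equation}\label{eq:coords}
\ip u{e_0}=\frac w{\sqrt2},\qquad\ip u{e_j}=t_j-\frac w{\sqrt{2J}}\quad(j\ge1).
\end{equation}
The linear maps $u\mapsto w(u)$ and $u\mapsto t(u)=(t_1,\dots,t_J)$ thus have norm at most $\sqrt2$. On $\R^d$ we have $w(u)=\ip u\nu$ and $t(u)=0$. With $\phi(x)=\min\{1,\max\{0,x\}\}$ and $t_0:=6\eps/\lambda$, define
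\[
H(u)=-2\eps\sum_{j=1}^J\phi\Bigl(\frac{t_{j-1}}{t_0}\Bigr)\,\phi\Bigl(2-\frac{t_j}{t_0}\Bigr)\,e_j.
\]

\begin{lemma}\label{lem:chain}
The operator $H$ has the following properties.
\begin{enumerate}
\item[(a)] It is $\lambda$-Lipschitz, $\norm{H(u)}\le\lambda\delta/8$, and $w(H(u))=0$.
\item[(b)] If $w(u)\ge\delta$, then $\ip{H(u)}u\ge0$.
\item[(c)] If $t_J(u)=0$, then $\norm{v+H(u)}>\eps$ for every $v$ with $t(v)=0$.
\item[(d)] Suppose that~\eqref{eq:eg} starts from a point with $t=0$, and that each query $u$ is answered by some $v+\chi H(u)$ with $t(v)=0$ and $\chi\ge0$. Then all queries have $t\ge0$, and those of the first $\lfloor J/2\rfloor$ iterations have $t_J=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $j$-th coefficient changes by at most $(2\eps/t_0)(|\Delta t_{j-1}|+|\Delta t_j|)$. So the Lipschitz constant is at most $4\sqrt2\,\eps/t_0\le\lambda$. Moreover $\norm H\le2\eps\sqrt J\le\lambda\delta/8$, and $H$ has no $e_0$ component.

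(b) The $j$-th coefficient is nonpositive, and it vanishes unless $t_j<2t_0$. The choice of $J$ gives $2t_0\le\delta/\sqrt{2J}$. So~\eqref{eq:coords} yields $\ip u{e_j}\le0$ whenever this coefficient is nonzero.

(c) At the first $j\ge1$ with $t_j<t_0$ the coefficient is $-2\eps$. Hence $\sqrt2\norm{v+H(u)}\ge\norm{t(H(u))}\ge2\eps$.

(d) All coefficients are nonpositive, so $t\ge0$ is preserved. If $t_i=0$ for all $i>j$, the coefficients with $i>j+1$ vanish. Each evaluation therefore activates at most one new $t_i$. The queries of iteration $k=0,1,\dots$ have $t_i=0$ for $i>2k+1$.
\end{proof}

We will repeatedly use that $1+\lfloor J/2\rfloor\ge\lambda^2\delta^2/(576\eps^2)$. If $J=0$, this number is below $1$, and the lower bounds on $N$ that we draw from it are trivial.

\subsection{The cost of one long step}

\begin{lemma}\label{lem:kick}
Suppose that the queries $\bu_0,u_0,\dots,u_{K-1},\bu_K\in\R^d$ of a rule have been answered by values $F(y)$, and that the rule then chooses $a_K$, which determines $u_K$. Let $Y$ consist of the answered queries and a further point $u^\dagger\in\R^d$, to which we assign $F(u^\dagger)=0$. Assume that for some $\lambda,\sigma,r>0$:
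\begin{enumerate}
\item[(a)] $F$ is $\lambda$-Lipschitz on $Y$, and $\ip{F(y)}{y-u^\dagger}\ge0$ on $Y$;
\item[(b)] $\eps<\norm{F(y)}\le\lambda\sigma$ at every answered query;
\item[(c)] $\operatorname{dist}(u_K,Y)\ge\sigma$, and $Y\cup\{u_K\}$ lies within distance $r$ of $u^\dagger$;
\item[(d)] $\gamma a_K\lambda\sigma\ge4r$.
\end{enumerate}
Then
\[
N_0\Bigl(18\lambda,\frac{18\lambda\norm{\bu_0-u^\dagger}}\eps\Bigr)\ge\frac1{576}\Bigl(\frac{\gamma a_K\lambda^2\sigma}\eps\Bigr)^2.
\]
\end{lemma}

\begin{proof}
We measure all points from $u^\dagger$. Append a coordinate with unit vector $e$ and answer $F(u_K)=\lambda\sigma e$. This value has norm greater than $\eps$ and is orthogonal to $u_K$. By (a)--(c), $F$ is $2\lambda$-Lipschitz on $Y\cup\{u_K\}$. Whichever $\gamma_K$ the rule chooses,
\[
D:=\norm{\bu_{K+1}}\ge\gamma a_K\lambda\sigma\ge4r.
\]

Construct $H$ with $\nu=\bu_{K+1}/D$ and $\delta=D$, and use it to answer the next $\lfloor J/2\rfloor$ iterations. By Lemma~\ref{lem:chain}, each of these queries $x$ has $w(x)=D$, $\ip{H(x)}x\ge0$ and $\norm{H(x)}>\eps$. In particular $\norm x\ge D/\sqrt2$. For $y\in Y\cup\{u_K\}$ we use $\sigma\le r\le D/4$ to get
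\[
\norm{H(x)-F(y)}\le\frac{\lambda D}8+\lambda\sigma\le\frac{3\lambda D}8\le\lambda\Bigl(\frac D{\sqrt2}-\frac D4\Bigr)\le\lambda\norm{x-y}.
\]
So the finitely many answers are $2\lambda$-Lipschitz and satisfy~\eqref{eq:wm} with $\rho=0$. Lemma~\ref{lem:ext} extends them to an $18\lambda$-Lipschitz operator with Minty solution $u^\dagger$. The rule is deterministic and dimension-independent, so it makes the same queries on this operator. Hence $N\ge1+\lfloor J/2\rfloor\ge\lambda^2D^2/(576\eps^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Let $\lambda=L/18$, so that $\gamma a_0\lambda\ge8$. We have $u_0=-2a_0\eps$. Lemma~\ref{lem:kick} applies with $K=0$, $u^\dagger=-2\eps/\lambda$, $\sigma=a_0\eps$ and $r=2a_0\eps$, and it gives the claim.
\end{proof}

\subsection{Lower bounds for arbitrary step size rules}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\beta=c/2000$ and $\mu=\ell/36$. Write the points of $\R^3$ as $(z,w)\in\mathbb C\times\R$, and let $\nu$ be the unit vector of the $w$-axis. Define
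\[
M(z,w)=\mu\bigl((\mathrm i-\beta)z,\ -\beta\,m(z,w)\bigr),\qquad
m(z,w)=\min\Bigl\{|z|,\ \max\Bigl\{0,\,2|z|-\frac w{10}\Bigr\}\Bigr\}.
\]
Note that $m=|z|$ if $w\le10|z|$, and $m=0$ if $w\ge20|z|$. The operator $M$ is $2\mu$-Lipschitz, and $\mu|z|\le\norm{M}\le2\mu|z|$. On the half-space $w\ge0$,
\begin{equation}\label{eq:Mwm}
\ip{M(u)}u=-\mu\beta(|z|^2+mw)\ge-21\mu\beta|z|^2.
\end{equation}
So~\eqref{eq:wm} holds there with $u^*=0$ and $\rho=42\beta/\mu$. This $\rho$ satisfies $4\mu\rho\le1/10$ and $\rho\ell\le c$.

\medskip\noindent\textbf{Step 1: the spiral.}
Run the rule on $M$ from $\bu_0=(4\eps/\mu,0)$. Write $\bu_k=(z_k,w_k)$, $u_k=(z_k',w_k')$ and $\alpha_k=a_k\mu$. For arbitrary step sizes,
\begin{equation}\label{eq:rec}
\begin{aligned}
z_k'&=\bigl(1+\alpha_k(\beta-\mathrm i)\bigr)z_k,& w_k'&=w_k+\alpha_k\beta\,m(\bu_k),\\
z_{k+1}&=z_k+\gamma_k\alpha_k(\beta-\mathrm i)z_k',& w_{k+1}&=w_k+\gamma_k\alpha_k\beta\,m(u_k).
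\end{aligned}
\end{equation}
In particular $|z_k'|\ge\max\{1,\alpha_k\}|z_k|$, $w_k'\ge w_k$ and $w_{k+1}\ge w_k\ge0$.

Let $K$ be the first index with $\alpha_K>\beta/2$, and $K=\infty$ if there is none. For $k<K$ we have $|z_k'|\le2|z_k|$ and
\[
\operatorname{Re}\frac{z_{k+1}}{z_k}=1+\gamma_k\alpha_k\bigl(\beta+\alpha_k(\beta^2-1)\bigr)\ge1+\frac{\gamma_k\alpha_k\beta}2.
\]
Thus $|z_k|$ increases, and $w_{k+1}-w_k\le2\gamma_k\alpha_k\beta|z_k|\le4(|z_{k+1}|-|z_k|)$. It follows that $w_k\le4|z_k|$ for $k\le K$, and $w_k'\le5|z_k|$ for $k<K$. At all of these queries $m=|z|$ and $\norm M\ge4\eps$.

If $K=\infty$, we extend $M$ from the half-space $w\ge0$ by Lemma~\ref{lem:ext}, with $\lambda=4\mu$. The queries stay in this half-space, so we obtain case~(i). From now on let $K<\infty$, and put
\[
Z=|z_K|,\qquad P=\frac Z{|z_0|}=\frac{\mu Z}{4\eps}\ge1.
\]
We call $\bu_0,u_0,\dots,u_{K-1},\bu_K$ the \emph{early} queries. They satisfy $|z|\le2Z$ and $0\le w\le5Z$.

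\medskip\noindent\textbf{Step 2: the cost of waiting.}
Construct $H$ on $\R^{3+J}$ with the direction $\nu$, with $\lambda=\mu$ and with $\delta=\beta Z/8$. Define $M$ on this space by the same formula, using $w=w(u)$, with values in $\R^3$. Set
\[
F(u)=M(u)+\chi(u)H(u),\qquad\chi(u)=\phi\Bigl(\frac{w(u)-w_K-\delta}\delta\Bigr),
\]
on the closed set $X=\{w\ge0,\ t\ge0\}$.

The operator $M$ is still $2\mu$-Lipschitz. By Lemma~\ref{lem:chain}(a), so is $\chi H$. On $X$ we have $\ip\nu u\le w$, so the lower bound in~\eqref{eq:Mwm} remains valid. If $\chi(u)\ne0$, then $w\ge\delta$, and hence $\ip{H(u)}u\ge0$. Finally, $H$ has no $z$ component, so $\norm{F(u)}\ge\mu|z|$. Therefore $F$ is $4\mu$-Lipschitz, vanishes at $0$, and satisfies~\eqref{eq:wm} on $X$ with $\rho=42\beta/\mu$. Lemma~\ref{lem:ext} extends it to a problem that counts toward $N_c(\ell,144)$.

Run the rule on this problem from $\bu_0$. Its queries stay in $X$, and their coordinates $(z,w)$ obey~\eqref{eq:rec}. The early queries have $w\le w_K+\beta^2Z/2\le w_K+\delta$, so $\chi=0$ there. The run thus agrees with Step~1 up to $\bu_K$. We claim that, for any step sizes chosen afterwards,
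\begin{equation}\label{eq:alt}
|z_k|\ge Z/2\quad\text{or}\quad w_k\ge w_K+2\delta\qquad\text{for all }k\ge K.
\end{equation}
This is clear for $k=K$. Suppose that it holds up to $k$, and that $w_{k+1}<w_K+2\delta$. For $K\le j\le k$ we then have $|z_j|\ge Z/2$ and $w_j\le4Z+2\delta\le9|z_j|$. Consequently $w_j'\le9|z_j|+\beta\alpha_j|z_j|\le10|z_j'|$, that is, $m(u_j)=|z_j'|$. Now~\eqref{eq:rec} gives
\[
|z_{j+1}-z_j|\le2\gamma_j\alpha_j|z_j'|=\frac2\beta(w_{j+1}-w_j).
\]
Summing over $j$ yields $|z_{k+1}|\ge Z-4\delta/\beta=Z/2$, which proves~\eqref{eq:alt}. The same alternative holds for $u_k$, since $|z_k'|\ge|z_k|$ and $w_k'\ge w_k$.

In the first case of~\eqref{eq:alt}, $\norm F\ge\mu Z/2\ge2\eps$. In the second case $F=M+H$ with $t(M)=0$. By Lemma~\ref{lem:chain}(c) and (d), we then have $\norm F>\eps$ during the $\lfloor J/2\rfloor$ iterations that start at $K$. Since $\mu\delta=\beta P\eps/2$, we conclude
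\[
N_c(\ell,144)\ge\frac{\mu^2\delta^2}{576\,\eps^2}=\frac{\beta^2P^2}{2304}.
\]

\medskip\noindent\textbf{Step 3: the cost of the long step.}
Return to the run of Step~1. Let $L\ge68\ell/(\gamma^2\beta^3)$. We check the hypotheses of Lemma~\ref{lem:kick} for
\[
\lambda=\frac L{18}\ge\frac{136\,\mu}{\gamma^2\beta^3},\qquad u^\dagger=(0,7Z),\qquad\sigma=\gamma\beta\alpha_KZ,\qquad r=\frac{17\alpha_KZ}\beta.
\]

(a) Every early query $y=(z,w)$ satisfies
\[
\ip{M(y)}{y-u^\dagger}=\mu\beta|z|\,(7Z-w-|z|)\ge0.
\]
Moreover $\norm{M(y)}\le4\mu Z\le2\mu\norm{y-u^\dagger}$. So the values on $Y$ are $2\mu$-Lipschitz.

(b) We have $4\eps\le\norm{M(y)}\le4\mu Z\le\lambda\sigma$, because $\sigma\ge\gamma\beta^2Z/2$.

(c) We have $w_K'=w_K+\alpha_K\beta Z$, and $w_k\le w_K$ for $k\le K$. For $k<K$, we use $w_{k+1}\ge w_k+\gamma\alpha_k\beta|z_k|$ and $\alpha_k<\alpha_K$ to get
\[
w_k'\le w_{k+1}+(1-\gamma)\alpha_k\beta|z_k|\le w_K+(1-\gamma)\alpha_K\beta Z.
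\]
So $u_K$ exceeds every early query by at least $\sigma$ in the coordinate $w$. Also $\norm{u_K-u^\dagger}\ge|z_K'|\ge\alpha_KZ\ge\sigma$. The early queries lie within $8Z$ of $u^\dagger$, and $u_K$ lies within $8Z+2\alpha_KZ\le r$.

(d) This condition reads $\gamma^2\beta^2\alpha_K\lambda/\mu\ge68$. It holds because $\alpha_K>\beta/2$.

Finally, $L\norm{\bu_0-u^\dagger}/\eps\le8LZ/\eps=1152PL/\ell$, and
\[
\frac{\gamma a_K\lambda^2\sigma}\eps=4\gamma^2\beta\alpha_K^2\Bigl(\frac\lambda\mu\Bigr)^2P\ge\gamma^2\beta^3\Bigl(\frac L\ell\Bigr)^2P.
\]
Lemma~\ref{lem:kick} gives $N_0(L,1152PL/\ell)\ge\gamma^4\beta^6P^2(L/\ell)^4/576$. Together with Step~2 this is case~(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Fix $L$. The hypothesis excludes case~(i) of Theorem~\ref{thm:lower}. For $\ell\le L/C$, let $\Lambda_\ell=1152PL/\ell$ with $P=P(\ell)$ from case~(ii). Then $\Lambda_\ell\to\infty$ as $\ell\to0$, and
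\[
\frac{N_0(L,\Lambda_\ell)}{\Lambda_\ell^2}\ge\frac{(L/\ell)^2}{1152^2\,C}\to\infty.
\]
Under the additional assumption $P^2=\mathcal O(\ell^{-p})$, and hence $\Lambda_\ell=\mathcal O(\ell^{-(2+p)/2})$. So $\ell^{-2}$ is at least a positive constant times $\Lambda_\ell^{4/(2+p)}$.
\end{proof}

\subsection{EG$+$ with optimal adaptive step sizes}

We abbreviate
\[
g_k=F(\bu_k),\qquad h_k=F(u_k),\qquad D_k=\norm{\bu_k-u^*},\qquad r_k=\frac{\norm{h_k-g_k}}{\norm{g_k}}\le a_kL.
\]
The next lemma is a form of the standard one-step estimate for EG$+$, compare~\cite{ddj,bohm}.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass}, a step of~\eqref{eq:eg} with $\gamma_k=\gamma$ and $g_k\neq0$ satisfies
\begin{equation}\label{eq:descent}
D_{k+1}^2\le D_k^2+\gamma a_k\bigl(\rho-(1-\gamma)a_k\bigr)\norm{h_k}^2-\gamma a_k^2(1-r_k^2)\norm{g_k}^2.
\end{equation}
\end{lemma}

\begin{proof}
Expanding the square gives
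\[
D_{k+1}^2=D_k^2-2\gamma a_k\ip{h_k}{u_k-u^*}-2\gamma a_k^2\ip{h_k}{g_k}+\gamma^2a_k^2\norm{h_k}^2.
\]
Now apply~\eqref{eq:wm} and the identity $2\ip{h_k}{g_k}=\norm{h_k}^2+(1-r_k^2)\norm{g_k}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By rescaling we may assume $L=R=1$. Then $a_0=\kappa$, $\eps=1/\Lambda$, $G_0\le1$, $\hat L_k\le1$ and $\rho\le(1-\gamma)\tau$. Let $b_k=\kappa(G_k/G_0)^q$ denote the cap, which is nondecreasing. The definition of $\hat L_k$ gives
\begin{equation}\label{eq:two}
a_{k+1}r_k\le\tau a_k,\qquad a_k\norm{g_k}\le a_kG_0+\tau(D_k+1).
\end{equation}
Suppose that $\norm{g_k}>\eps$ for $k=0,\dots,n$. It suffices to bound $n$. The constant $C$ may change from line to line.

\medskip\noindent\textbf{Step 1: nonincreasing step sizes.}
Suppose that from some index $K\le n$ on, the step sizes are nonincreasing and at least $\underline a>0$, where $\rho\le(1-\gamma)\underline a$. The second term in~\eqref{eq:descent} is then nonpositive. Put
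\[
B=\frac{a_KG_0+\tau}{1-\tau},\qquad E_k^2=D_k^2+B^2.
\]
By~\eqref{eq:two}, $a_k\norm{g_k}\le(1-\tau)B+\tau D_k\le E_k$ for $k\ge K$.

If $r_k>1$, then~\eqref{eq:descent} gives $E_{k+1}\le r_kE_k$, and so $a_{k+1}E_{k+1}\le a_kE_k$. If $r_k\le1$, it gives
\[
a_{k+1}^2E_{k+1}^2\le a_k^2E_k^2-\gamma\underline a^4(1-r_k^2)\norm{g_k}^2.
\]
This bounds the number of steps with $r_k^2\le\tau$. Every other step multiplies $a_k$ by at most $\sqrt\tau$. Hence
\begin{equation}\label{eq:count}
n-K+1\le\frac{a_K^2E_K^2\Lambda^2}{\gamma(1-\tau)\underline a^4}+\frac{2\log(a_K/\underline a)}{\log(1/\tau)}.
\end{equation}
For $q=0$ we can take $K=0$ and $\underline a=\min\{\kappa,\tau\}$, and we have $E_0\le C(1+\kappa)$. This proves~(ii).

\medskip\noindent\textbf{Step 2: growing step sizes.}
Let $q=2/p$ and $S=1+\kappa^{-p/2}+\kappa$. Let $K$ be the first index $k\le n$ with $a_k<b_k$ or $r_k>\tau$, and $K=n$ if there is none. An index with $b_k<\tau$ has $r_k\le a_k=b_k<\tau$, so it meets neither condition. Such indices form an initial segment, and by the definition of $b_k$
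\begin{equation}\label{eq:short}
\sum_{k\,:\,b_k<\tau}\norm{g_k}^2\le G_0^2(\tau/\kappa)^p\le\kappa^{-p}.
\end{equation}
For $k<K$, the second term in~\eqref{eq:descent} is at most $4\norm{g_k}^2$ if $b_k<\tau$, and it is nonpositive otherwise. Summing, we get
\begin{equation}\label{eq:grow}
D_K^2+\gamma(1-\tau^2)\sum_{k<K}b_k^2\norm{g_k}^2\le1+4\kappa^{-p}.
\end{equation}
By~\eqref{eq:short} and~\eqref{eq:grow}, $\sum_{k<K}\norm{g_k}^2\le CS^2$, and therefore $K\le CS^2\Lambda^2$. If $K=n$ we are done, so assume $K<n$.

\medskip\noindent\textbf{Step 3: the step size at the transition.}
We claim that $a_KG_K\le CS$. For $K=0$ this follows from $a_0G_0\le\kappa$. For $K\ge1$, comparison with an integral gives
\[
\sum_{k<K}G_k^{2q}\norm{g_k}^2\ge\frac{G_{K-1}^{2q+2}}{q+1},
\]
so~\eqref{eq:grow} implies $b_{K-1}G_{K-1}\le CS$. There are two cases.
\begin{itemize}
\item If $\norm{g_K}\le2G_{K-1}$, then $G_K\le\sqrt5\,G_{K-1}$. Hence $a_KG_K\le5^{(q+1)/2}b_{K-1}G_{K-1}\le CS$.
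\item Otherwise $G_0\le\norm{g_K}/2$ and $G_K\le2\norm{g_K}$. Then~\eqref{eq:two} gives $a_KG_K\le4\tau(D_K+1)\le CS$.
\end{itemize}
This proves the claim. Since $a_K\le b_K$ and $1/q=p/2$, we deduce
\[
a_K^{1+p/2}\le a_Kb_K^{p/2}=\frac{\kappa^{p/2}a_KG_K}{G_0}\le\frac{C\kappa^{p/2}S}{G_0},
\qquad\text{so}\qquad a_K\le C\max\{1,\kappa\}\,G_0^{-2/(2+p)}.
\]

\medskip\noindent\textbf{Step 4: conclusion.}
Either $a_K=\tau/\hat L_K<b_K$, or $r_K>\tau$ and thus $\tau/\hat L_{K+1}<a_K\le b_{K+1}$. In both cases $a_k=\tau/\hat L_k$ for all $k>K$. The step sizes are therefore nonincreasing from $K$ on, and they are at least $\tau$. By~\eqref{eq:grow} and Step~3, $E_K\le CS$. Applying~\eqref{eq:count} with $\underline a=\tau$ yields
\[
n\le C(1+a_K^2)S^2\Lambda^2\le C(\kappa^{-p}+\kappa^4)\,G_0^{-4/(2+p)}\Lambda^2.
\]
This is the first inequality in (i). The second follows from $G_0>\eps$.
\end{proof}

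\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
For sufficiency, apply Theorem~\ref{thm:upper}(i) with $\tau=c/(1-\gamma)$ and $q=2/p$. Conversely, suppose that a rule satisfies the stated bound. Then it solves every problem in the class, and $N_c(\ell,144)=\mathcal O(\ell^{-p})$ as $\ell\to0$. Corollary~\ref{cor} gives $s\ge2+4/(2+p)$. Proposition~\ref{prop:first} with $L\to\infty$ gives $p'\ge4$.
\end{proof}

\section{Additional statements and proofs}

\begin{lemma}\label{lem:zero}
If $F$ is $L$-Lipschitz and satisfies Assumption~\ref{ass} with $\rho L<2$, then $F(u^*)=0$.
\end{lemma}

\begin{proof}
Choose $a\in(\rho/2,1/L)$, and let $u$ be the fixed point of the contraction $v\mapsto u^*-aF(v)$. At this point~\eqref{eq:wm} reads $-a\norm{F(u)}^2\ge-\frac\rho2\norm{F(u)}^2$. So $F(u)=0$, and hence $u=u^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reject}]
Normalize $L=R=1$ and consider the iterations before termination. The indices with $a_k<\tau$ form an initial segment on which $a_k=2^k\kappa$. There are at most $C(1+|\log\kappa|)$ of them. For these indices~\eqref{eq:descent} gives $D_{k+1}^2\le(1+4a_k)D_k^2$, so $D_k^2\le e^8$ at the end of the segment.

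Afterwards $a_k\ge\tau$, and each accepted step decreases $D_k^2$ by at least $\gamma(1-\tau)a_k^2\eps^2$. Thus there are at most $C\Lambda^2$ further accepted steps, and each of them has $a_k\le C\Lambda$. A rejection decreases the step size, so $a_k\le\max\{\kappa,C\Lambda\}$ throughout.

After the first rejection, $\hat L_k\ge\sqrt\tau/\max\{\kappa,C\Lambda\}$. Each later rejection multiplies $\hat L_k$ by at least $1/\sqrt\tau$, while $\hat L_k\le1$. Hence there are at most $C(1+\log\max\{\kappa,\Lambda\})$ rejections.
\end{proof}

\end{document}
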